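# Sliding-Seeking Control: A Short Proof of Practical Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the tracking theorem of Galarza-Jimenez, Poveda and Dall'Anese for a switched zeroth-order algorithm. The setting is a slowly varying, strictly convex cost with one convex constraint, both twice continuously differentiable, where the minimum is attained and Slater's condition holds. We prove semi-global practical tracking from two observations: i) away from the minimizer, both modes of the ideal gradient dynamics decrease the distance to one strictly feasible point; and ii) one change of variables bounds the error of the gradient estimates, however the modes switch. No averaging, singular perturbation, invariance or robustness theorem is used, and the four nested tuning conditions become one inequality. An example shows that the original assumption of a feasible set with nonempty interior must be read as Slater's condition, since the theorem is otherwise false.

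**Keywords:** Extremum Seeking, Switched Systems, Time-Varying Convex Optimization

## 1. Introduction

This paper concerns the tracking of the minimizer of a time-varying convex program when only measured values of the cost and the constraint are available. Galarza-Jimenez, Poveda and Dall'Anese (2022), hereafter GPD, proposed to follow an estimated descent direction of the cost at feasible points, and one of the constraint at infeasible points. Their main result (Theorem 3) is a semi-global practical $\mathcal{KL}$ bound on the tracking error.

Switching between the two gradients goes back to Polyak (1967), and Gerard et al. (2009) studied it in continuous time with known gradients. GPD first analyze the equilibria, finite-time feasibility and global stability of this ideal system. They then apply, in turn, robustness to parameter drift, singular perturbation theory, robustness to estimation bias, and averaging, all for differential inclusions. The only later treatment of such switched seeking dynamics that we know of, Poveda and Teel (2025, Example 12), invokes a general theorem on hybrid seeking systems. The transfer theorem of McNamee et al. (2025) requires a continuous ideal vector field, so it does not apply here. Williams et al. (2025) and Hoteit et al. (2026) handle constraints with different algorithms.

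We give a direct proof under Slater's condition, which the argument of GPD also needs (Remark 1). The main step is to measure distance to a strictly feasible point near the minimizer. Outside a small ball, both modes decrease this distance with a uniform margin. Sliding motion and arrival at the feasible set then need no analysis, and the margin absorbs the drift, the dither and the estimation error together. Beyond calculus, convexity and compactness, the proof uses only existence and continuation of solutions.

The ingredients have classical sources. Comparison with a strictly feasible, nearly optimal point comes from the analysis of Polyak's discrete-time method; see Boyd and Mutapcic (2008). The change of variables is the near-identity transformation of averaging (Khalil, 2002, Section 10.4), used in extremum seeking by, among others, Karafyllis and Krstić (2026). Iterating a finite-time estimate is standard in practical stability (Moreau and Aeyels, 2000). Our contribution is to combine them so that they apply directly to the discontinuous, dithered, time-varying system.

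Sections 2 and 3 fix the notation and the problem. Section 4 states the theorem and Section 5 proves it. Section 6 gives two examples, and Section 7 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\mathbb B$ for the closed unit ball. Gradients are taken in the decision variable. A continuous function $\beta:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ is of class $\mathcal{KL}$ if each $\beta(\cdot,t)$ is strictly increasing and vanishes at zero, and each $\beta(s,\cdot)$ decreases to zero.

A solution of $\dot v\in F(t,v)$ is a locally absolutely continuous function satisfying the inclusion almost everywhere. It is *maximal* if it cannot be extended, and *complete* if its domain is $[0,\infty)$. We use the following basic fact (Filippov, 1988, §7). If $F$ is everywhere defined and upper semicontinuous, with nonempty compact convex values, then solutions exist from every initial state, each extends to a maximal solution, and bounded maximal solutions are complete.

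## 3. Problem Formulation

Let $\phi:\mathbb R^n\times\mathbb R^d\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R$. The goal is to track $z^*(t):=h(\theta(t))$, where

$$h(\theta):=\arg\min_{z\in\mathcal A}\phi(z,\theta),\qquad \mathcal A:=\{z:c(z)\le0\},\tag{1}$$

and the parameter obeys

$$\dot\theta=\rho\Psi(\theta),\qquad\theta\in\Theta,\quad\rho\ge0.\tag{2}$$

**Assumption 1** *Both $\phi$ and $c$ are of class $C^2$.*

**Assumption 2** *The function $c$ is convex. For each $\theta\in\Theta$, the function $\phi(\cdot,\theta)$ is strictly convex and attains its minimum on $\mathcal A$.*

**Assumption 3** *There is a point $\bar z$ with $c(\bar z)<0$.*

**Assumption 4** *The map $\Psi$ is Lipschitz, and $\Theta$ is compact and forward invariant for (2).*

**Remark 1** GPD assume attainment implicitly when they define $z^*$. They phrase Assumption 3 as $\operatorname{int}\mathcal A\ne\emptyset$, but use it as Slater's condition, to obtain strong duality and a positive lower bound on $|\nabla c|$ outside $\mathcal A$. If $c$ has no negative value, then $\nabla c=0$ on $\mathcal A$, so that lower bound fails unless $c\equiv0$. When $c\equiv0$ the algorithm never switches, and replacing $c$ by $-1$ leaves the decision variable unchanged. Example 2 shows that nonempty interior alone does not suffice for the theorem.

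## 4. Algorithm and Main Result

We write $x$ for the state that GPD call $\hat z$. Their oscillators generate the dither $p(t)\in\mathbb R^n$ with entries

$$p_i(t)=\cos(2\pi\kappa_it/\varepsilon_2+\psi_i),$$

where the phases $\psi_i$ are arbitrary. Measurements are taken at $z=x+ap$ and filtered according to

$$\varepsilon_1\dot\xi_\phi=-\xi_\phi+\tfrac2a\,p\,\phi(z,\theta),\qquad \varepsilon_1\dot\xi_c=-\xi_c+\tfrac2a\,p\,c(z),\tag{3}$$

with $a,\varepsilon_1,\varepsilon_2>0$. The algorithm sets $\dot x=-\xi_\phi$ if $c(z)\le0$, and $\dot x=-\xi_c$ otherwise. As in GPD, we admit all convex combinations when $c(z)=0$:

$$\dot x\in\big\{-\lambda\xi_\phi-(1-\lambda)\xi_c:\lambda\in\Lambda(z)\big\},\qquad
\Lambda(z):=\begin{cases}\{1\},&c(z)<0,\\ [0,1],&c(z)=0,\\ \{0\},&c(z)>0.\end{cases}\tag{4}$$

This includes all Carathéodory, Filippov and Krasovskii solutions of the switched equation. Put $\xi:=(\xi_\phi,\xi_c)$. With $\theta$ and $p$ regarded as functions of time, (3)–(4) is an inclusion in $(x,\xi)$ of the kind described in Section 2.

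**Assumption 5** *The numbers $\kappa_1,\dots,\kappa_n$ are positive and distinct.*

GPD also take the $\kappa_i$ rational, which we do not need. Define

$$e(t):=|x(t)-z^*(t)|,\qquad \sigma:=\rho+\varepsilon_1+a+\frac{\varepsilon_2}{a\varepsilon_1}.$$

**Theorem 2** *Under Assumptions 1–5 there is $\beta\in\mathcal{KL}$, depending only on $\phi$, $c$ and $\Theta$, with the following property. For all $\delta>\nu>0$ and $M>0$ there are $\sigma^*,M'>0$ such that, if $\sigma\le\sigma^*$, every maximal solution of (2)–(4) with $e(0)\le\delta$ and $|\xi(0)|\le M$ is complete and satisfies*

$$e(t)\le\beta(e(0),t)+\nu,\qquad|\xi(t)|\le M'\qquad\text{for all }t\ge0.\tag{5}$$

Theorem 3 of GPD, and their Corollary 4 for $\rho=0$, follow by bounding each term of $\sigma$ separately.

**Corollary 3** *Under Assumptions 1–5, the conclusion of Theorem 2 holds for all $\rho\in[0,\rho^*]$, $\varepsilon_1\in(0,\varepsilon_1^*]$, $a\in(0,a^*]$ and $\varepsilon_2\in(0,\varepsilon_2^*]$, where*

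$$\rho^*=\varepsilon_1^*=a^*=\sigma^*/4,\qquad\varepsilon_2^*=a\varepsilon_1\sigma^*/4.$$

**Remark 4** GPD confine $\xi$ to an arbitrarily large ball $M\mathbb B$, so that a solution stops if it cannot remain there. Each such solution is an initial piece of one of ours, and hence satisfies (5) on its whole domain. Theorem 2 also shows that the ball $M'\mathbb B$ never stops a solution with these initial conditions.

## 5. Analysis

We first construct the comparison points and bound the filter error. Together these show that the tracking error halves over a suitable time window. Iterating this statement proves the theorem. Assumptions 1–5 are in force throughout.

### 5.1. A Common Center for Both Modes

**Lemma 5** *For each $r>0$ there are $\gamma>0$ and a finite set $Y\subset\mathbb R^n$ with the following property. For every $\theta_0\in\Theta$ there is $y\in Y$ such that, for all $\theta\in\Theta$ with $|\theta-\theta_0|\le\gamma$:*

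*(a) $\langle\nabla c(z),z-y\rangle\ge\gamma$ whenever $c(z)\ge0$;*

*(b) $\langle\nabla\phi(z,\theta),z-y\rangle\ge\gamma$ whenever $c(z)\le0$ and $|z-y|\ge r$;*

*(c) $|h(\theta)-y|<r$.*

*In particular, $h$ is bounded on $\Theta$.*

**Proof** Fix $\theta'\in\Theta$ and let $h':=h(\theta')$. The minimizer is unique, so $\phi(\cdot,\theta')>\phi(h',\theta')$ on the compact, possibly empty, set

$$S:=\{u\in\mathcal A:|u-h'|=r/2\}.$$

Moving slightly from $h'$ toward $\bar z$ gives a point $y$ with $c(y)<0$, $|y-h'|<r/2$, and $\phi(\cdot,\theta')>\phi(y,\theta')$ on $S$. By continuity and compactness, there is $\gamma'>0$ such that

$$c(y)\le-\gamma',\qquad\phi(u,\theta)-\phi(y,\theta)\ge\gamma'\quad\text{for }u\in S,\ \theta\in\Theta,\ |\theta-\theta'|\le2\gamma'.$$

We check (a)–(c) for these $\theta$, with margin $\gamma'$. If $c(z)\ge0$, convexity gives $\langle\nabla c(z),z-y\rangle\ge c(z)-c(y)\ge\gamma'$, which is (a).

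If $z\in\mathcal A$ and $|z-y|\ge r$, then $|z-h'|>r/2$. The segment from $y$ to $z$ therefore meets $S$ at some $u=y+s(z-y)$ with $0<s<1$. Convexity gives (b):

$$\langle\nabla\phi(z,\theta),z-y\rangle\ge\phi(z,\theta)-\phi(y,\theta)\ge\frac{\phi(u,\theta)-\phi(y,\theta)}{s}\ge\gamma'.$$

It also shows that every such $z$ costs more than the feasible point $y$, which proves (c).

Finally, cover $\Theta$ by finitely many of the open balls with center $\theta'$ and radius $\gamma'$. Let $Y$ consist of the associated points $y$, and let $\gamma$ be the smallest radius. If $\theta_0$ lies in one of these balls and $|\theta-\theta_0|\le\gamma$, then $|\theta-\theta'|\le2\gamma'$, as required. ∎

### 5.2. The Filter Error

Given $L,M>0$, call a solution on an interval $[0,t_1)$ *$(L,M)$-confined* if $|\xi(0)|\le M$ and $|x|\le L$ throughout the interval. Put

$$b(t):=\sigma+\exp\big(-t/(2\varepsilon_1)\big).$$

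The next lemma uses only Assumptions 1, 4 and 5.

**Lemma 6** *For all $L,M>0$ there are $C>0$ and $\sigma_0\in(0,1]$ such that, if $\sigma\le\sigma_0$, every $(L,M)$-confined solution satisfies*

$$|\xi_\phi-\nabla\phi(z,\theta)|+|\xi_c-\nabla c(z)|\le C\,b(t).\tag{6}$$

*In particular, $|\xi|\le M'$ for a constant $M'$ independent of the solution and of $\rho,\varepsilon_1,a,\varepsilon_2$.*

**Proof** Let $\sigma\le1$. Constants in $O(\cdot)$ depend only on $L$, $M$, the $\kappa_i$ and the problem data.

Since the $\kappa_i$ are positive and distinct, the entries of $p$ and $2pp^\top-I$ are sums of at most two sinusoids with the nonzero frequencies $\kappa_i/\varepsilon_2$, $2\kappa_i/\varepsilon_2$ or $(\kappa_i\pm\kappa_j)/\varepsilon_2$, $i\ne j$. Hence there are functions $q$ and $Q$ with

$$\dot q=p,\qquad\dot Q=2pp^\top-I,\qquad|q|+|Q|=O(\varepsilon_2).$$

For $f\in\{\phi,c\}$, with $f$ and $\nabla f$ evaluated at $(x,\theta)$, define

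$$w_f:=\frac1{\varepsilon_1}\Big(\frac2a\,f\,q+Q\nabla f\Big)=O(\sigma),\qquad\eta_f:=\xi_f-\nabla f-w_f.$$

By (4), $|\dot x|\le|\xi|$ however the modes switch. The time derivatives of $f$ and $\nabla f$ are therefore $O(1+|\xi|)$. Taylor's formula in (3) and the product rule give, almost everywhere,

$$\begin{aligned}
\varepsilon_1\dot\xi_f&=-\xi_f+\tfrac2a\,f\,p+2pp^\top\nabla f+O(a),\\
\varepsilon_1\dot w_f&=\tfrac2a\,f\,p+(2pp^\top-I)\nabla f+O(\varepsilon_2/a)(1+|\xi|),\\
\varepsilon_1\tfrac{d}{dt}\nabla f&=O(\varepsilon_1)(1+|\xi|).
\end{aligned}$$

Subtract the last two lines from the first. With $\eta:=(\eta_\phi,\eta_c)$ we have $|\xi|\le|\eta|+O(1)$, and so

$$\varepsilon_1\dot\eta=-\eta+O(\sigma)(1+|\eta|).$$

For small $\sigma$ this yields $\varepsilon_1\frac d{dt}|\eta|\le-\frac12|\eta|+O(\sigma)$ almost everywhere. Since $\eta(0)=O(1)$, integration gives $\eta(t)=O(b(t))$. Now (6) follows, because $w_f=O(\sigma)$ and evaluating $\nabla f$ at $z$ instead of $x$ changes it by $O(a)$. ∎

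### 5.3. Halving the Tracking Error

**Lemma 7** *For each $R>0$ there is $T=T(R)\ge1$, depending only on $R$, $\phi$, $c$ and $\Theta$, with the following property. Given $L,M>0$, for all sufficiently small $\sigma$, every $(L,M)$-confined solution and every $t_0$ with $e(t_0)\le R$ satisfy*

$$e(t)\le2R\ \text{ for }t\in[t_0,t_0+T],\qquad e(t_0+T)\le R/2,$$

*as far as these times lie in $[0,t_1)$.*

**Proof** Apply Lemma 5 with $r:=R/8$, and set $T:=1+R^2/\gamma$. Take $\sigma\le\sigma_0$ so small that $\rho T\max_\Theta|\Psi|\le\gamma$ and $a\sqrt n\le r$. The point $y\in Y$ associated with $\theta(t_0)$ then satisfies (a)–(c) throughout the window, and $|z-x|\le r$.

Let $V:=|x-y|^2$. For the value of $\lambda$ in (4) at a given time, let

$$g:=\lambda\nabla\phi(z,\theta)+(1-\lambda)\nabla c(z).$$

Suppose that $V>4r^2$, so that $|z-y|\ge r$. Since $\lambda>0$ forces $c(z)\le0$ and $\lambda<1$ forces $c(z)\ge0$, parts (a) and (b) give $\langle g,z-y\rangle\ge\gamma$. By Lemma 6, at almost every such time,

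$$\dot V=-2\langle g,z-y\rangle+2\langle g,z-x\rangle+2\langle\dot x+g,x-y\rangle\le-2\gamma+C_1b(t).$$

Because $Y$ is finite, $C_1$ is independent of the solution, of $t_0$, and of $\rho,\varepsilon_1,a,\varepsilon_2$. The integral of $C_1b$ over the window is at most $C_1\sigma(T+2)$, which is at most $r^2$ for small $\sigma$.

Integrate up to $t$ from the last time in $[t_0,t]$ at which $V\le4r^2$, or from $t_0$ if there is none. Since $V(t_0)\le(R+r)^2=81r^2$ by (c), we obtain

$$V(t)\le\max\{4r^2,\ 81r^2-2\gamma(t-t_0)\}+r^2.$$

By (c) again, $e\le\sqrt V+r$. Thus $e\le11r\le2R$ on the window. Since $2\gamma T\ge128r^2$, we also have $e(t_0+T)\le(\sqrt5+1)r\le R/2$. ∎

### 5.4. Proof of Theorem 2

Define $\tau:(0,\infty)\to\mathbb R$ by $\tau(1)=0$ and

$$\tau(2^k)-\tau(2^{k-1})=T(2^k),\qquad k\in\mathbb Z,$$

with linear interpolation in between. As $T\ge1$, this is an increasing homeomorphism. Hence

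$$\beta(s,t):=4\,\tau^{-1}\big(\tau(2s)-t\big)\quad(s>0),\qquad\beta(0,t):=0,$$

is of class $\mathcal{KL}$, and it depends only on $\phi$, $c$ and $\Theta$.

Given $\delta>\nu>0$ and $M$, choose integers $\ell<m$ with $2^{\ell+1}\le\nu$ and $\delta\le2^m$. Set $L:=\sup_\Theta|h|+2^{m+2}$. Choose $\sigma^*$ so that Lemma 6 applies and Lemma 7 applies to the finitely many radii $2^\ell,\dots,2^m$.

Consider a maximal solution as in the theorem. Let $[0,t_1)$ be the largest interval on which it is defined and $|x|<L$. Let $j\in\{\ell,\dots,m\}$ be the least integer with $e(0)\le2^j$. Apply Lemma 7 on consecutive windows, with $R=2^j,2^{j-1},\dots,2^{\ell+1}$, and then with $R=2^\ell$ forever.

On windows with $R=2^\ell$ we have $e\le\nu$. On a window with $R=2^k$, where $\ell<k\le j$, we have $2^j<2e(0)$ and $t\le\tau(2^j)-\tau(2^{k-1})$. Therefore

$$e(t)\le4\cdot2^{k-1}\le4\,\tau^{-1}\big(\tau(2^j)-t\big)\le\beta(e(0),t).$$

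Together with Lemma 6, this proves (5) on $[0,t_1)$.

On every window we also have $e\le2^{m+1}$, so $|x|\le L-2^{m+1}$ on $[0,t_1)$. The solution is thus bounded there, and $|x|$ cannot reach $L$. Hence $t_1=\infty$. ∎

## 6. Illustrative Examples

**Example 1 (why the center is moved).** Let $n=d=2$, $\Theta=\mathbb B$, $\phi(z,\theta)=|z-\theta|^2$ and $c(z)=z_2$. Then $h(\theta)=(\theta_1,\min\{\theta_2,0\})$. For $\theta_2\ge0$, the product $\langle\nabla c(z),z-h(\theta)\rangle$ vanishes on the whole boundary of $\mathcal A$, leaving no margin for errors. Replacing $h(\theta)$ by $h(\theta)-(0,s)$ gives the margin $s>0$.

Here $h$ is not differentiable at $\theta_2=0$, contrary to Lemma 1 of GPD. Our proof does not use differentiability of $h$.

**Example 2 (nonempty interior is not enough).** Let $n=1$, $\rho=0$, $\phi(z)=(z+1)^2$ and $c(z)=\max\{z,0\}^3$. Both functions are convex and $C^2$, the cost is strictly convex, $\mathcal A=(-\infty,0]$, and $z^*=-1$. For $a\le1$, the inclusion (3)–(4) has a solution with $x\equiv-3$, $\xi_c\equiv0$ and $\lambda\equiv0$. Its error is constantly $2$.

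The failure persists for the switched equation itself. Start from $x(0)=1$ and $\xi(0)=0$, and fix $T>0$. While $a<x<2$ we have $c(z)>0$, so Lemma 6 gives $\dot x=-3x^2+O(b(t))$ with $\xi$ uniformly bounded. By Grönwall's inequality, $x(t)=(1+3t)^{-1}+O(\sigma)$ during this time, for $t\le T$. For small $\sigma$, the state therefore remains in $(a,2)$ on $[0,T]$, and $e(T)>1$.

Given any $\beta\in\mathcal{KL}$, choose $T$ with $\beta(2,T)<1/2$. Then the tracking bound fails for $\delta=2$, $\nu=1/2$ and all small $\sigma$. Any nested thresholds on $\varepsilon_1,a,\varepsilon_2$ admit arbitrarily small $\sigma$, so they cannot restore it.

## 7. Conclusions

We proved the sliding-seeking tracking theorem for $C^2$ problems with a slowly varying strictly convex cost, an attained minimum and one strictly feasible convex constraint. The proof consists of a convexity lemma, a filter estimate and an iterated inequality for a squared distance. It also gives completeness of solutions, allows irrational dither frequencies, and shows that the thresholds for $\rho$, $\varepsilon_1$ and $a$ can be chosen independently of one another.
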